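\documentclass[final,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Xs}{\mathcal{X}^*}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\begin{document}
\title{A Short Convergence Proof for Variance-Reduced Splitting in Monotone Stochastic Generalized Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cui and Shanbhag showed that Tseng's splitting method with growing mini-batches converges almost surely on monotone inclusions, with an $\Oh(1/K)$ rate for a gap function and a linear rate under strong monotonicity. Existing proofs of almost sure convergence apply the Robbins--Siegmund theorem at every solution and must then merge the exceptional sets. We give a proof that needs neither step. It takes ordinary expectations at one solution and reaches all other points through an algebraic identity. Its only martingale is the sum of the sampling errors, whose convergence is the case of the theorem in which both operators vanish. The same identity gives the gap rate in one line, and the strongly monotone case reduces to a scalar recursion. The noise may depend on the state, and any steplength below the inverse Lipschitz constant is allowed.
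\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{stochastic} generalized equation asks for a point $x\in\R^n$ with
\begin{equation}\tag{SGE}
0\in T(x)\triangleq A(x)+B(x),\qquad A(x)=\E[A(x,\omega)].
\end{equation}
Here $A$ is monotone, $L$-Lipschitz and accessible only by sampling, while $B$ is maximal monotone. Smooth convex stochastic programs and monotone stochastic variational inequalities are of this form.

Cui and Shanbhag~\cite{CS} solve (SGE) by a scheme called ({\bf vr-SMFBS}). It is Tseng's method~\cite{Tseng} with each value of $A$ at iteration $k$ replaced by an average of $N_k$ samples. Their main theorem~\cite[Theorem~1]{CS} states that the iterates converge almost surely (a.s.) to a point of $\Xs\triangleq T^{-1}(0)$ if the steplength is small enough and $\sum_k1/N_k<\infty$. We give a simpler proof of this theorem and of the accompanying rates.

\subsection{Two motivating examples}
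A step of the scheme has the form $x_{k+1}=x_k-t_k-f_k$. The drift $t_k$ belongs to $\gamma T(y_k)$ for an intermediate point $y_k$, and $f_k$ is a centered sampling error. Two special cases suggest the proof.

\noindent{\em (a) No operators.} If $A=B=0$, then $x_K=x_0-\sum_{k<K}f_k$. The theorem then says exactly that the noise series converges, so every proof must contain that fact.

\noindent{\em (b) A subspace of solutions.} Monotonicity gives $\ip{t_k}{y_k-p}\ge0$ for all $p\in\Xs$. If $\Xs$ is a linear subspace, this forces $t_k\perp\Xs$. Only the noise then moves the iterates along $\Xs$. Once the noise series converges, at most one solution can be a cluster point.

A one-sided version of (b) holds for every solution set, and it is enough to prove the theorem.

\subsection{Related work}
\noindent{\em (a) Stochastic splitting schemes.} Growing batches with state-dependent noise were analyzed by Iusem et al.~\cite{IJOT} for the extragradient method, and by Bo\c{t} et al.~\cite{BMSV} for Tseng's method on variational inequalities. V\~u~\cite{Vu} treats inclusions under a stronger summability condition on the errors. Cui et al.~\cite{CSSV} add inertia and relaxation in Hilbert spaces.

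The established route to a.s.\ convergence is stochastic quasi-Fej\'er monotonicity, as formulated by Combettes and Pesquet~\cite[Proposition~2.3]{CP}. A conditional recursion and the Robbins--Siegmund theorem~\cite{RS} show that $\|x_k-p\|$ converges a.s.\ for each fixed $p\in\Xs$. Approximation from a countable dense subset of $\Xs$ then makes the exceptional set independent of $p$. This step, implicit in~\cite{CS}, is what allows $p$ to be a random cluster point. Recent general frameworks follow the same pattern~\cite{CM,Pischke}.

\noindent{\em (b) Ideas used here.} Our energy estimate, Lemma~\ref{lem:mean}, is standard and is proved below in full. Its algebra is due to Tseng~\cite{Tseng} and to Solodov and Svaiter~\cite{SS}. Controlling state-dependent noise through the second moments of the iterates appears in~\cite{IJOT,BMSV} and in Alacaoglu and Kim~\cite{AK}. Arguing path by path once a noise series is known to converge is classical in stochastic approximation~\cite{KC}.

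Our comparison of two cluster points is in the spirit of Opial~\cite{Opial}, and the use of vanishing steps is due to Ostrowski~\cite{Ostrowski}. The closest argument we know is that of Bauschke, Dao and Moursi~\cite[Section~2]{BDM}. They combine these two devices for deterministic Fej\'er monotone sequences, and they also use the affine dependence of the Fej\'er decrement on the reference point.

\subsection{Gaps and resolution}
\begin{enumerate}
\item[(i)] {\em The limit is random.} This is why the established route controls the distance to every solution. We never need a distance $\|x_k-p\|$ to converge, or even to be bounded along a path. Identity~\eqref{eq:key} holds for all $p$ on every path, so no exceptional sets have to be merged.
\item[(ii)] {\em The rates take separate arguments.} The gap bound in~\cite{CS} uses a second recursion and an auxiliary sequence of the kind found in~\cite{NJLS}. The strongly monotone case uses a second supermartingale lemma. Here both follow from the formulas already derived for the main theorem.
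\end{enumerate}

\begin{table}[ht]
\centering
\caption{Ingredients of the proofs}\label{tab}
\begin{tabular}{l|l|l}
\hline
Task & Established route & This paper\\ \hline
Energy estimate & conditional, at every solution & unconditional, at one solution\\
Limit theorem & Robbins--Siegmund & convergence of the noise series\\
Random limit point & dense subset and approximation & identity~\eqref{eq:key} and vanishing steps\\
Gap rate & second recursion, auxiliary sequence~\cite{CS} & identity~\eqref{eq:key}\\
Strongly monotone $A$ & second supermartingale lemma~\cite{CS} & a scalar recursion\\ \hline
\end{tabular}
\end{table}

\subsection{Outline and contributions}
Section~\ref{sec:back} recalls the deterministic scheme, and Section~\ref{sec:main} contains the proofs. The contribution is the passage from one expected energy estimate to convergence of the whole sequence by means of~\eqref{eq:key}; to our knowledge, this argument is new. Table~\ref{tab} summarizes what it replaces. The complete proof of the main theorem consists of \eqref{eq:drift}--\eqref{eq:key}, Lemma~\ref{lem:mean}, and the three steps under Theorem~\ref{thm:main}.

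\section{Background}\label{sec:back}
Let $B$ be maximal monotone and $\gamma>0$. The resolvent $J\triangleq(\mathbf I+\gamma B)^{-1}$ is single-valued, defined on all of $\R^n$, and nonexpansive~\cite[Chapter~23]{BC}. By definition, $y=J(w)$ means $w-y\in\gamma B(y)$. In particular,
\begin{equation}\label{eq:fix}
p\in\Xs\iff p=J(p-\gamma A(p)).
\end{equation}
Tseng's modified forward-backward scheme is
\begin{equation}\tag{MFBS}
y_k=J(x_k-\gamma A(x_k)),\qquad x_{k+1}=y_k-\gamma\big(A(y_k)-A(x_k)\big).
\end{equation}

\section{Stochastic Modified Forward-Backward Splitting}\label{sec:main}

\subsection{Background and assumptions}
Fix $x_0\in\R^n$ and positive integers $N_k$. The stochastic scheme estimates $A(x_k)$ and $A(y_k)$ from two successive batches of $N_k$ samples each. Let $\bar w_k$ and $\bar w_{k+1/2}$ be the errors of the two averages, and put $e_k\triangleq\gamma\bar w_k$ and $f_k\triangleq\gamma\bar w_{k+1/2}$. With $y_k$ in place of the $x_{k+1/2}$ of~\cite{CS}, ({\bf vr-SMFBS}) reads
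\begin{equation}\label{eq:alg}
y_k=J(x_k-\gamma A(x_k)-e_k),\qquad
x_{k+1}=y_k-\gamma\big(A(y_k)-A(x_k)\big)+e_k-f_k.
\end{equation}
Let $\F_k$ be generated by the samples drawn before iteration $k$, and let $\F_{k+1/2}$ also include the first batch of that iteration. Thus $y_k$ is $\F_{k+1/2}$-measurable and $f_k$ is $\F_{k+1}$-measurable.

\begin{assumption}\label{as:op}
The map $A:\R^n\to\R^n$ is monotone and $L$-Lipschitz, $B$ is maximal monotone, and $\Xs\neq\emptyset$.
\end{assumption}

\begin{assumption}\label{as:noise}
There are constants $\nu_1,\nu_2$ such that, for every $k$:
(i) $\E[\bar w_{k+1/2}\mid\F_{k+1/2}]=0$ a.s.; and (ii)
\[
\E\|\bar w_k\|^2\le\frac{\nu_1^2\,\E\|x_k\|^2+\nu_2^2}{N_k},\qquad
\E\|\bar w_{k+1/2}\|^2\le\frac{\nu_1^2\,\E\|y_k\|^2+\nu_2^2}{N_k}.
\]
\end{assumption}

Part (ii) is the expectation of the conditional batch bounds used in the proofs of~\cite{CS}. It holds when the samples at a point $x$ are conditionally independent and unbiased, with variance at most $\nu_1^2\|x\|^2+\nu_2^2$. The existence of a solution is assumed tacitly in~\cite[Theorem~1]{CS}.

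Besides Tonelli's theorem and Fatou's lemma, we use one textbook fact~\cite[Section~12.1]{Williams}, applied coordinatewise. It is the fact required by example (a).

\begin{lemma}[{\bf Square-summable martingale differences}]\label{lem:mart}
Let $f_k$ be $\F_{k+1}$-measurable random vectors in $\R^n$ with $\E[f_k\mid\F_k]=0$ and $\sum_k\E\|f_k\|^2<\infty$. Then the partial sums of $\sum_kf_k$ are bounded in $L^2$ and converge a.s.
\end{lemma}

\subsection{Convergence analysis under merely monotone $A$}
Fix one solution $x^*$ for the rest of the paper. By~\eqref{eq:alg},
\begin{equation}\label{eq:drift}
t_k\triangleq x_k-x_{k+1}-f_k=\gamma A(y_k)+\big(x_k-\gamma A(x_k)-e_k-y_k\big)\in\gamma T(y_k).
\end{equation}
Set
\[
g_k\triangleq\ip{t_k}{y_k-x^*},\qquad S_K\triangleq\sum_{k<K}g_k,\qquad M_K\triangleq\sum_{k<K}f_k.
\]
Since $T$ is monotone, $g_k\ge0$. Since $\sum_{k<K}t_k=x_0-x_K-M_K$, on every path and for every $p\in\R^n$ we have
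\begin{equation}\label{eq:key}
\boxed{\ \sum_{k<K}\ip{t_k}{y_k-p}=S_K+\ip{x_K+M_K-x_0}{p-x^*}.\ }
\end{equation}
The next lemma will control the right side. Write $\Delta_k\triangleq\E\|x_k-x^*\|^2$. The letter $C$ denotes finite constants that do not depend on $k$.

\begin{lemma}[{\bf Energy estimate}]\label{lem:mean}
Let Assumptions~\ref{as:op} and~\ref{as:noise}(ii) hold, and let $\kappa\triangleq1-\gamma L>0$. Then $x_k,y_k,e_k,f_k$ are square integrable, and
\begin{gather}
s_k\triangleq\E\big[\|e_k\|^2+\|f_k\|^2\big]\le C(1+\Delta_k)/N_k,\label{eq:noise}\\
\Delta_{k+1}+\kappa\,\E\|x_k-y_k\|^2+2\,\E g_k\le\Delta_k+\tfrac2\kappa s_k-2\,\E\ip{f_k}{y_k-x^*}.\label{eq:mean}
\end{gather}
\end{lemma}
\begin{proof}
By~\eqref{eq:fix} and nonexpansiveness, $\|y_k-x^*\|\le2\|x_k-x^*\|+\|e_k\|$. If $\Delta_k<\infty$, Assumption~\ref{as:noise}(ii) therefore bounds $N_k\E\|e_k\|^2$, then $\E\|y_k\|^2$, and then $N_k\E\|f_k\|^2$ by $C(1+\Delta_k)$. Also $\Delta_{k+1}<\infty$ by~\eqref{eq:alg}. Induction gives square integrability and~\eqref{eq:noise}.

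Expanding the squares and using $x_k-x_{k+1}=t_k+f_k$ gives
\[
\|x_{k+1}-x^*\|^2-\|x_k-x^*\|^2=\|x_{k+1}-y_k\|^2-\|x_k-y_k\|^2-2g_k-2\ip{f_k}{y_k-x^*}.
\]
By~\eqref{eq:alg} and convexity of the square,
\[
\|x_{k+1}-y_k\|^2\le\big((1-\kappa)\|x_k-y_k\|+\|e_k-f_k\|\big)^2\le(1-\kappa)\|x_k-y_k\|^2+\tfrac1\kappa\|e_k-f_k\|^2.
\]
Substituting and taking expectations gives~\eqref{eq:mean}.
\end{proof}

\begin{theorem}[{\bf a.s.\ convergence}]\label{thm:main}
Let Assumptions~\ref{as:op} and~\ref{as:noise} hold, with $0<\gamma<1/L$ and $\sum_k1/N_k<\infty$. Then, from any $x_0\in\R^n$, the iterates $x_k$ of ({\bf vr-SMFBS}) converge a.s.\ to a random point of $\Xs$.
\end{theorem}
\begin{proof}
{\em Step 1: Expectations.} The last term of~\eqref{eq:mean} vanishes by Assumption~\ref{as:noise}(i). With~\eqref{eq:noise}, this gives $1+\Delta_{k+1}\le(1+C/N_k)(1+\Delta_k)$. Hence $\Delta_k$ is bounded and $\sum_ks_k<\infty$. Summing~\eqref{eq:mean}, we obtain
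\begin{equation}\label{eq:sum}
\sup_k\Delta_k<\infty,\qquad
\E\sum_k\big(g_k+\|x_k-y_k\|^2+\|e_k\|^2+\|f_k\|^2\big)<\infty.
\end{equation}
By~\eqref{eq:sum}, Fatou's lemma and Lemma~\ref{lem:mart}, almost every path satisfies
\[
\liminf_k\|x_k\|<\infty,\qquad x_k-y_k,\ e_k,\ f_k\to0,\qquad S_K\text{ and }M_K\text{ converge}.
\]
Fix such a path. The rest of the proof is deterministic.

{\em Step 2: There is exactly one cluster point.} One exists because $\liminf_k\|x_k\|<\infty$. Every cluster point lies in $\Xs$: pass to the limit in the first equation of~\eqref{eq:alg} and use~\eqref{eq:fix}.

For any $p\in\Xs$, the terms on the left of~\eqref{eq:key} are nonnegative by monotonicity. Since $S_K$ and $M_K$ converge, $\ip{x_K}{p-x^*}$ has a limit in $(-\infty,+\infty]$. Any two cluster points $u,v$ therefore satisfy
\[
\ip{u-v}{p-x^*}=0\qquad\text{for all }p\in\Xs.
\]
Taking $p=u$ and $p=v$ and subtracting gives $\|u-v\|^2=0$.

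{\em Step 3: The sequence converges to this point $u$.} Otherwise, for some $\delta>0$, infinitely many $k$ satisfy $\|x_k-u\|\le\delta<\|x_{k+1}-u\|$. By~\eqref{eq:alg}, $x_{k+1}-x_k\to0$. These $x_k$ thus have a cluster point at distance $\delta$ from $u$, contrary to Step~2.
\end{proof}

The rate is measured by the gap function that Borwein and Dutta~\cite{BD} derive from the Fitzpatrick function.

\begin{definition}[{\bf Gap function}]
For $x\in\R^n$, let $G(x)\triangleq\sup\{\ip{z}{x-p}:p\in\operatorname{dom}T,\ z\in T(p)\}$.
\end{definition}

The function $G$ is lower semicontinuous, and the choice $(p,z)=(x^*,0)$ shows that $G\ge0$.

\begin{assumption}\label{as:bd}
There is a constant $D_T$ with $\|p\|\le D_T$ for all $p\in\operatorname{dom}T$.
\end{assumption}

\begin{proposition}[{\bf Rate under monotonicity}]\label{prop:gap}
Add Assumption~\ref{as:bd} to the hypotheses of Theorem~\ref{thm:main}, and let $\bar x_K\triangleq\frac1K\sum_{k<K}y_k$.

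\noindent(a) We have $\E[G(\bar x_K)]=\Oh(1/K)$, and $\sup_KK\,G(\bar x_K)<\infty$ a.s.

\noindent(b) If $N_k=\lfloor k^a\rfloor$ for $k\ge1$, where $a>1$, then $\Oh(\epsilon^{-(a+1)})$ samples suffice for $\E[G(\bar x_K)]\le\epsilon$.
\end{proposition}
\begin{proof}
(a) For $z\in T(p)$, monotonicity gives $\gamma\ip{z}{y_k-p}\le\ip{t_k}{y_k-p}$. So~\eqref{eq:key} yields
\[
\gamma K\,G(\bar x_K)\le S_K+2D_T\|x_K+M_K-x_0\|.
\]
The right side has bounded expectation by~\eqref{eq:sum} and Lemma~\ref{lem:mart}. It converges a.s.\ because $S_K$, $M_K$ and $x_K$ do.

(b) By (a), $K=\Oh(1/\epsilon)$ iterations suffice. They use $2\sum_{k<K}N_k=\Oh(K^{a+1})$ samples.
\end{proof}

\subsection{Convergence analysis under strongly monotone $A$}
We now drop Assumption~\ref{as:noise}(i), so both batches may be biased.

\begin{assumption}\label{as:strong}
There is $\sigma>0$ with $\ip{A(x)-A(y)}{x-y}\ge\sigma\|x-y\|^2$ for all $x,y\in\R^n$.
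\end{assumption}

Put $\mu\triangleq\min\{1-\gamma L,\ \gamma\sigma\}$.

\begin{theorem}[{\bf a.s.\ convergence with biased batches}]\label{thm:strong}
Let Assumptions~\ref{as:op}, \ref{as:noise}(ii) and~\ref{as:strong} hold, with $0<\gamma<1/L$ and $\sum_k1/N_k<\infty$. Then $x_k\to x^*$ a.s.
\end{theorem}
\begin{proof}
Strong monotonicity and Young's inequality give
\[
g_k\ge\gamma\sigma\|y_k-x^*\|^2,\qquad
-2\ip{f_k}{y_k-x^*}\le\gamma\sigma\|y_k-x^*\|^2+\tfrac1{\gamma\sigma}\|f_k\|^2.
\]
Moreover, $\kappa\|x_k-y_k\|^2+\gamma\sigma\|y_k-x^*\|^2\ge\frac\mu2\|x_k-x^*\|^2$. Lemma~\ref{lem:mean} therefore gives $\Delta_{k+1}\le(1-\frac\mu2)\Delta_k+C(1+\Delta_k)/N_k$. Since $N_k\to\infty$,
\begin{equation}\label{eq:contr}
\Delta_{k+1}\le\big(1-\tfrac\mu3\big)\Delta_k+C/N_k\qquad\text{for all large }k.
\end{equation}
Summing shows that $\sum_k\Delta_k<\infty$. Hence $\sum_k\|x_k-x^*\|^2<\infty$ a.s.
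\end{proof}

\begin{proposition}[{\bf Linear rate}]\label{prop:lin}
In Theorem~\ref{thm:strong}, let $N_k=N_0\lfloor\rho^{-(k+1)}\rfloor$ for $k\ge1$, where $0<\rho<1$. Put $q\triangleq1-\mu/4$ and $r\triangleq\max\{q,\rho\}$.

\noindent(a) We have $\E\|x_k-x^*\|^2=\Oh(r^k)$.

\noindent(b) A mean-squared error of $\epsilon$ is reached with $\Oh(\epsilon^{-\ln\rho/\ln r})$ samples. For $\rho\ge q$ this is $\Oh(1/\epsilon)$.
\end{proposition}
\begin{proof}
(a) Let $b_k\triangleq\Delta_k/r^k$ and $\theta\triangleq(1-\mu/3)/r<1$. As $1/N_k\le2r^k$, \eqref{eq:contr} gives $b_{k+1}\le\theta b_k+C$ for all large $k$. So $b_k$ is bounded.

(b) By (a), $K=\ln\epsilon/\ln r+\Oh(1)$ iterations suffice. They use $\Oh(\rho^{-K})$ samples.
\end{proof}

\noindent{\bf Remark.} The four results carry the same numbers as their counterparts in the arXiv version of~\cite{CS}. They compare as follows.

\noindent(a) {\em Parameters.} In the monotone case, \cite{CS} requires $\gamma\le\frac12(L^2+4\nu_1^2/N_0)^{-1/2}$ and nondecreasing $N_k$. Theorem~\ref{thm:main} and Proposition~\ref{prop:gap} cover all such choices. In the strongly monotone case, the conditions of~\cite{CS} imply $\gamma\sigma<1/20$ and $\gamma L<\sqrt7/4$. Then $\mu=\gamma\sigma$, so our $q$ equals the factor $1-\gamma\sigma/4$ obtained there. We need no lower bound on $N_0$ and no separate case $\rho=q$.

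\noindent(b) {\em Existence of solutions.} The condition $\Xs\ne\emptyset$ is automatic in the last three results. Under Assumption~\ref{as:bd}, the continuous map in~\eqref{eq:fix} has bounded range, so Brouwer's theorem applies. Under Assumption~\ref{as:strong}, that map is a contraction when formed with a small enough steplength.

\noindent(c) {\em Bias.} Without unbiasedness, the moment bound must be imposed on the batch errors, as in Assumption~\ref{as:noise}(ii). This is also how the proof of~\cite[Theorem~2]{CS} uses it. A bound on single samples would not suffice: if $A(x)=x$ on $\R$, $B=0$, and every sample equals $x+1$, then $x_k\to-1$.

\noindent(d) {\em Oracle complexity.} The bound $\Oh(1/\epsilon)$ is stated in~\cite[Proposition~2(b)]{CS} for every $\rho$ and proved there for $\rho>q$. Some restriction on $\rho$ is necessary. Take $A(x)=x$ on $\R$, $B=0$, $x_0=1$ and exact samples, so that $\Delta_k=\lambda^k$ with $\lambda=(1-\gamma+\gamma^2)^2$. For $\rho=\lambda^2$ and small $\epsilon$, reaching $\Delta_K\le\epsilon$ requires $N_{K-1}\ge\frac12\rho^{-K}\ge\frac12\epsilon^{-2}$.

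\section{Concluding remarks}
Almost sure convergence of ({\bf vr-SMFBS}) follows from an expected energy estimate at one solution, convergence of the noise series, and identity~\eqref{eq:key}. At solutions $p$, the identity shows that the cluster point is unique. At arbitrary $p\in\operatorname{dom}T$, it bounds the gap.

Steps~2 and~3 use compactness in $\R^n$, the setting of~\cite{CS}, and we make no claim about weak convergence in Hilbert spaces. We also do not treat the single-sample variant with diminishing steplengths stated in~\cite[Corollary~1]{CS}.

\begin{thebibliography}{99}

\bibitem{CS} S.~Cui and U.~V. Shanbhag, ``Variance-reduced splitting schemes for monotone stochastic generalized equations,'' {\em IEEE Trans. Automat. Control}, vol.~68, pp.~6636--6648, 2023. Statements are cited from arXiv:2008.11348.

\bibitem{Tseng} P.~Tseng, ``A modified forward-backward splitting method for maximal monotone mappings,'' {\em SIAM J. Control Optim.}, vol.~38, no.~2, pp.~431--446, 2000.

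\bibitem{IJOT} A.~N. Iusem, A.~Jofr\'e, R.~I. Oliveira, and P.~Thompson, ``Extragradient method with variance reduction for stochastic variational inequalities,'' {\em SIAM J. Optim.}, vol.~27, no.~2, pp.~686--724, 2017.

\bibitem{BMSV} R.~I. Bo\c{t}, P.~Mertikopoulos, M.~Staudigl, and P.~T. Vuong, ``Forward-backward-forward methods with variance reduction for stochastic variational inequalities,'' arXiv:1902.03355, 2019.

\bibitem{Vu} B.~C. V\~u, ``Almost sure convergence of the forward-backward-forward splitting algorithm,'' arXiv:1505.05118, 2015.

\bibitem{CSSV} S.~Cui, U.~V. Shanbhag, M.~Staudigl, and P.~T. Vuong, ``Stochastic relaxed inertial forward-backward-forward splitting for monotone inclusions in Hilbert spaces,'' arXiv:2107.10335, 2021.

\bibitem{CP} P.~L. Combettes and J.-C. Pesquet, ``Stochastic quasi-Fej\'er block-coordinate fixed point iterations with random sweeping,'' {\em SIAM J. Optim.}, vol.~25, no.~2, pp.~1221--1248, 2015.

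\bibitem{RS} H.~Robbins and D.~Siegmund, ``A convergence theorem for non negative almost supermartingales and some applications,'' in {\em Optimizing Methods in Statistics}, pp.~233--257, Academic Press, 1971.

\bibitem{CM} P.~L. Combettes and J.~I. Madariaga, ``Asymptotic analysis of an abstract stochastic scheme for solving monotone inclusions,'' arXiv:2512.03023, 2025.

\bibitem{Pischke} N.~Pischke, ``Weak convergence of the stochastic proximal point method in metric spaces,'' arXiv:2605.20805, 2026.

\bibitem{SS} M.~V. Solodov and B.~F. Svaiter, ``A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator,'' {\em Set-Valued Anal.}, vol.~7, pp.~323--345, 1999.

\bibitem{AK} A.~Alacaoglu and J.-H. Kim, ``Solving stochastic variational inequalities without the bounded variance assumption,'' arXiv:2602.05531, 2026.

\bibitem{KC} H.~J. Kushner and D.~S. Clark, {\em Stochastic Approximation Methods for Constrained and Unconstrained Systems}. Springer, 1978.

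\bibitem{Opial} Z.~Opial, ``Weak convergence of the sequence of successive approximations for nonexpansive mappings,'' {\em Bull. Amer. Math. Soc.}, vol.~73, pp.~591--597, 1967.

\bibitem{Ostrowski} A.~M. Ostrowski, {\em Solution of Equations in Euclidean and Banach Spaces}. Academic Press, 1973.

\bibitem{BDM} H.~H. Bauschke, M.~N. Dao, and W.~M. Moursi, ``On Fej\'er monotone sequences and nonexpansive mappings,'' arXiv:1507.05585, 2015.

\bibitem{NJLS} A.~Nemirovski, A.~Juditsky, G.~Lan, and A.~Shapiro, ``Robust stochastic approximation approach to stochastic programming,'' {\em SIAM J. Optim.}, vol.~19, no.~4, pp.~1574--1609, 2009.

\bibitem{BC} H.~H. Bauschke and P.~L. Combettes, {\em Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd~ed. Springer, 2017.

\bibitem{Williams} D.~Williams, {\em Probability with Martingales}. Cambridge University Press, 1991.

\bibitem{BD} J.~M. Borwein and J.~Dutta, ``Maximal monotone inclusions and Fitzpatrick functions,'' {\em J. Optim. Theory Appl.}, vol.~171, no.~3, pp.~757--784, 2016.

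\end{thebibliography}
\end{document}
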